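\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\OO}{{\rm O}}
\newcommand{\oo}{{\rm o}}
\newcommand{\Op}{{\rm O}_{\rm p}}
\newcommand{\op}{{\rm o}_{\rm p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{\rm d}{\to}}

\begin{document}

\title{The Asymptotic Polyhedral Lemma via Coupling\\ for High Dimensional Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selective inference tests a hypothesis conditionally on the event that led to its choice. For logistic regression after marginal screening, Umezu and Takeuchi base such a test on two theorems: the estimator is asymptotically normal, and the test statistic is asymptotically independent of its truncation points. In this paper, we give a short route to both conclusions. We prove the first theorem in full, under a weaker condition on the number of selected variables, from one concavity inequality. The second theorem is false as printed, so we prove its conclusion under repaired conditions on the unselected variables. Explicit counterexamples show that none of the three new requirements can be deleted. The proof couples the responses with those of a local alternative and observes that the truncation points hardly move. It uses no multivariate Gaussian approximation. When the number of selected variables is bounded, it covers $d$ variables and $n$ observations with $\log d=\oo(n)$, and this range is sharp.
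\end{abstract}

\section{Introduction}
\label{sec:intro}
When the same data are used to choose variables and to test them, classical $p$-values are no longer valid. {\it Selective inference} restores validity by conditioning on the outcome of the choice. For Gaussian responses, the polyhedral lemma of \citet{Lee16} reduces this conditioning to the truncation of a single normal variable.

\citet{UT19}, hereafter UT, carry this program over to logistic regression on $K$ variables screened out of $d$, where both numbers may grow with the sample size $n$. Their Theorem~1 is the asymptotic normality of the maximum likelihood estimator. Their Theorem~2, the main result, is an asymptotic polyhedral lemma.

Our contribution is a simple proof of each conclusion. For Theorem~1, we evaluate the score at the first Newton iterate. One concavity inequality then yields existence, consistency and the linear expansion together, and $K^3/n\to0$ is relaxed to $K^2/n\to0$. For Theorem~2, we tilt the model in the direction of the test statistic. A coupling shows that the limit law of the truncation points is unaffected by the tilt, which is equivalent to independence.

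One qualification is essential. Theorem~2 of UT is false under its printed hypotheses, already for $d=3$. We keep their conditions (C1)--(C3), and we prove independence of all three truncation quantities for every bounded contrast. However, their weak correlation condition must be weighted by the response variances, and the norms and the number of the unselected columns must be restricted. Deleting any one of these three requirements makes the conclusion false, even if all the conditions of UT are retained.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} fixes the model and the conditions. The theorems are stated in Section~\ref{sec:main} and the counterexamples in Section~\ref{sec:examples}. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} discusses what remains open.

\subsection*{Notation}
The rows and columns of $X\in\R^{n\times d}$ are $\bm x_i$ and $\tilde{\bm x}_k$. A subscript $S$ restricts to the variables in $S$, and $S^\bot$ is the complement of $S$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_q$ for the $\ell_q$-norm, and $I(\cdot)$ for an indicator. Inequalities and scalar functions act on vectors coordinatewise. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$. We set $\min\emptyset=\infty$ and $\max\emptyset=-\infty$.

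\section{Selective Inference and Related Works}
\label{sec:related}

\subsection{Selective Inference under Normality}
Suppose that a Gaussian vector is restricted to a polyhedron. Once its component uncorrelated with a given contrast is fixed, the contrast is restricted to an interval whose endpoints are independent of it. This is the polyhedral lemma \citep{Lee16}, which \citet{LT14} apply to marginal screening. The description of the interval is pure algebra, and we reuse it. Only the independence requires normality.

\subsection{Beyond Normality}
Logistic regression after screening is sketched in \citet[Section~3.2.5]{Lee15}, and the Lasso version is treated by \citet{TT18}. When the dimension grows, the usual approach is to replace the data by a Gaussian vector. \citet{TT17} do so for general affine selection rules by smoothing and the Lindeberg method. With influences of order $n^{-1/2}$, their bound requires the logarithm of the number of constraints to be $\oo(n^{1/8})$. \citet{JT26} use Yurinskii's coupling for penalized generalized linear models. One could also appeal to a central limit theorem over rectangles, whose sharp form for bounded summands reaches $\log d=\oo(n^{1/3})$ \citep{CCKK26}. These approximations give more information than independence, and our argument needs none of them.

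UT argue through covariances, and three steps of their proof of Theorem~2 are not valid. The matrix $X_S^\top$ is cancelled from an equation although it has a kernel. The variance weights are dropped from a cross product of selected and unselected columns. Finally, a vanishing covariance is taken to imply independence for a vector of growing dimension.

\subsection{Sources of the Present Argument}
A statistic whose law does not depend on the parameter is independent of a complete sufficient statistic \citep{Basu55}. We use the local asymptotic form of this principle, obtained from Le Cam's third lemma as in proofs of the convolution theorem of \citet{Haj70}. Coupling through common uniform variables is classical, and linearizing a convex or concave function at one sample is standard in concentration arguments \citep{BLM13}. What we add is the estimate in Lemma~\ref{lem} and its application to truncation points.

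Concavity and comparison with a Newton step are likewise established tools \citep{HP93,Bach10,Kuc18}. In our setting, Corollary~3.1 of \citet{Kuc18} gives a remainder of order $K^{3/2}/\sqrt n$ through a fixed point theorem. The order $K/\sqrt n$ obtained below is the one found by \citet{Por88} for i.i.d.\ samples from exponential families.

\section{Setting and Assumptions}
\label{sec:setting}
Let $X$ be non-random and let $\psi(\theta)=\log(1+e^\theta)$. The responses $y_i\in\{0,1\}$ are independent with means $p_i=\psi'(\bm x_i^\top\bm\beta^*)$, so their covariance matrix is $\Psi={\rm diag}(\psi''(\bm x_i^\top\bm\beta^*))$. As in the theorems of UT, we fix a set $S$ of size $K$ containing the support of $\bm\beta^*$, and a sign vector $\bm s\in\{-1,1\}^S$. All of these objects may depend on $n$.

\subsection{Marginal Screening and Selection Event}
Screening retains the $K$ coordinates of $\bm z=X^\top\bm y$ that are largest in absolute value. The selection event for $(S,\bm s)$ is $\{A\bm z\le\bm0\}$, where $A\bm z$ lists the numbers
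\[
-s_jz_j,\qquad -s_jz_j+z_k,\qquad -s_jz_j-z_k\qquad(j\in S,\ k\in S^\bot).
\]
Thus $A$ has at most $2d^2$ rows. The submatrix $A_S$ formed by its columns in $S$ satisfies $A_S\bm s=-\bm1$.

\subsection{Selective Test}
Let $\hat{\bm\beta}_S$ maximize $\ell_n(\bm\beta)=\sum_i\{y_i\bm x_{S,i}^\top\bm\beta-\psi(\bm x_{S,i}^\top\bm\beta)\}$ over the set ${\cal B}$ in (C2) below. For a non-random contrast $\bm\eta\in\R^K\setminus\{\bm0\}$, put
\[
\Sigma_n=\frac1nX_S^\top\Psi X_S,\qquad
\bm T_n=\frac1{\sqrt n}\Sigma_n^{-1}X_S^\top(\bm y-\bm p),\qquad
\sigma_n^2=\bm\eta^\top\Sigma_n^{-1}\bm\eta,\qquad
W_n=\frac{\bm\eta^\top\bm T_n}{\sigma_n}.
\]
The conditions of UT are the following.
\begin{description}
\item[(C1)] $\max_i\|\bm x_{S,i}\|=\OO(\sqrt K)$, and the eigenvalues of $X_S^\top X_S/n$ lie between two positive constants.
\item[(C2)] For constants $\xi<\tilde\xi$, we have $\|X_S\bm\beta_S^*\|_\infty<\xi$ and ${\cal B}=\{\bm\beta;\ \|X_S\bm\beta\|_\infty<\tilde\xi\}$.
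\item[(C3)] $K^3/n\to0$.
\item[(C4)] $\|X_{S^\bot}^\top X_S/\sqrt n\|=\OO(K)$.
\end{description}
In place of (C4), we use the following.
\begin{description}
\item[(C4$'$)] $\mu_n:=\max_{k\in S^\bot}\|X_S^\top\Psi\tilde{\bm x}_k/n\|=\oo(K^{-1/2})$.
\item[(C5)] $\max_{k\in S^\bot}\|\tilde{\bm x}_k\|=\OO(\sqrt n)$.
\item[(C6)] $K^2\log d=\oo(n)$.
\end{description}
The calculation in UT actually requires the weighted form of (C4), namely $\|X_{S^\bot}^\top\Psi X_S/\sqrt n\|=\OO(K)$. That form gives $\mu_n=\OO(K/\sqrt n)$, so together with (C3) it implies (C4$'$). Condition (C5) holds whenever the columns are standardized, as they are in the applications of UT.

\section{Main Results}
\label{sec:main}
The first result contains Theorem~1 of UT.

\begin{thm}
\label{thm1}
Assume (C1), (C2) and $K^2/n\to0$. Then $\hat{\bm\beta}_S$ exists with probability tending to one, and
\[
\|\sqrt n(\hat{\bm\beta}_S-\bm\beta_S^*)-\bm T_n\|=\Op(K/\sqrt n).
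\]
Moreover, $\sqrt n\,\sigma_n^{-1}\bm\eta^\top(\hat{\bm\beta}_S-\bm\beta_S^*)=W_n+\op(1)\dto{\rm N}(0,1)$. The remainder is uniform in $\bm\eta$ and over sets $S$ satisfying the conditions with the same constants.
\end{thm}

For the second result, we take from UT the quantities $\bm c=\Sigma_n^{-1}\bm\eta/\sigma_n^2$, $\bm w=\bm T_n-\bm c\,\bm\eta^\top\bm T_n$, $\tilde A=A_S\Sigma_n$ and $\tilde{\bm b}=-(A_SX_S^\top\bm p+A_{S^\bot}X_{S^\bot}^\top\bm y)/\sqrt n$. They satisfy $\tilde{\bm b}-\tilde A\bm T_n=-A\bm z/\sqrt n$, and therefore
\begin{align}
\bm\gamma:=\tilde A\bm c=\frac{A_S\bm\eta}{\sigma_n^2},\qquad
\bm r(\bm y):=\tilde{\bm b}-\tilde A\bm w=-\frac{A\bm z}{\sqrt n}+(\bm\eta^\top\bm T_n)\bm\gamma.
\label{eq:r}
\end{align}
The truncation quantities are
\[
L_n=\max_{l:\gamma_l<0}\frac{r_l}{\gamma_l},\qquad
U_n=\min_{l:\gamma_l>0}\frac{r_l}{\gamma_l},\qquad
N_n=\min_{l:\gamma_l=0}r_l.
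\]
UT print a maximum in $N_n$ and the constraint $N_n=0$. These are slips for a minimum and $N_n\ge0$.

UT do not define asymptotic independence. We say that $(L_n,U_n,N_n)$ is {\it asymptotically independent} of $\bm\eta^\top\bm T_n$ if, for every non-random $\bm m_n\in\R^3$, each subsequential limit law of
\[
\bigl(W_n,\ (L_n,U_n,N_n)-\bm m_n\bigr)\in\R\times[-\infty,\infty]^3
\]
is the product of its two marginals. Allowing a centering keeps the statement informative when the truncation points diverge.

\begin{thm}
\label{thm2}
The selection event satisfies
\[
\{A\bm z\le\bm0\}=\{\tilde A\bm T_n\le\tilde{\bm b}\}=\{L_n\le\bm\eta^\top\bm T_n\le U_n,\ N_n\ge0\}.
\]
If (C1)--(C3), (C4$'$), (C5) and (C6) hold and $\|\bm\eta\|=\OO(1)$, then $(L_n,U_n,N_n)$ is asymptotically independent of $\bm\eta^\top\bm T_n$. For a coordinate vector $\bm\eta=\bm e_j$, (C4$'$) and (C6) may be relaxed to $\mu_n\to0$ and $K\log d=\oo(n)$.
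\end{thm}

The tests of UT use $\bm\eta=\bm e_j$, and their discussion of sure screening concerns $\log d=\OO(n^a)$ with $a<1/2$. Throughout that regime, $K\log d=\oo(n)$ follows from (C3).

Let $F^{[L,U]}_{0,\sigma^2}$ be the distribution function of ${\rm N}(0,\sigma^2)$ truncated to $[L,U]$.

\begin{cor}
\label{cor}
Under the conditions of Theorem~\ref{thm2}, suppose that $\liminf_n\Prob(A\bm z\le\bm0)>0$. Then, conditionally on the selection event, $F^{[L_n,U_n]}_{0,\sigma_n^2}(\bm\eta^\top\bm T_n)\dto{\rm Unif}(0,1)$.
\end{cor}

\begin{rem}
\label{rem}
The covariance statements in the proof of UT need neither (C5) nor (C6). Since $\bm y$ has covariance $\Psi$, we have ${\rm Cov}[\bm w,\bm\eta^\top\bm T_n]=\bm0$ and
\[
{\rm Cov}[\tilde{\bm b},\bm\eta^\top\bm T_n]=-\frac1nA_{S^\bot}X_{S^\bot}^\top\Psi X_S\Sigma_n^{-1}\bm\eta.
\]
As $A_{S^\bot}^\top A_{S^\bot}=2KI_{d-K}$, this vector has norm $\OO(\sqrt{K^3/n})$ under (C1), (C2) and the weighted form of (C4).
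\end{rem}

\section{Counterexamples}
\label{sec:examples}
Each design below satisfies (C1)--(C4) and violates exactly one of (C4$'$), (C5) and (C6). We take $\bm s=\bm1$. In each case $(\bm\eta^\top\bm T_n,L_n)$ converges without centering to a finite dependent pair, so the failure is not an artifact of our definition of independence.

\subsection{The Variance Weights}
Let $d=3$, $S=\{1,2\}$, $\bm\beta^*=(\log3,0,0)^\top$ and $\bm\eta=\bm e_2$. Let $X$ contain $n/4$ copies of each of the rows
\[
(0,1,1),\qquad(0,-1,-1),\qquad(1,1,-1),\qquad(1,-1,1).
\]
The columns are orthogonal, so the norm in (C4) is zero. The response variance is $1/4$ in the first two types of rows and $3/16$ in the other two. Hence $z_2/\sqrt n$ and $z_3/\sqrt n$ have mean $0$, variance $7/32$ and covariance $1/32$. The matrix $\Sigma_n$ is diagonal and $\sigma_n^2=32/7$, so \eqref{eq:r} gives
\[
(W_n,\ L_n/\sigma_n)=\sigma_n(z_2,|z_3|)/\sqrt n\dto(G_1,|G_2|),
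\]
where $(G_1,G_2)$ is a standard bivariate normal vector with correlation $1/7$. The limit is dependent because ${\rm Cov}[G_1^2,G_2^2]=2/49$.

Here even the covariance in Remark~\ref{rem} fails to vanish, since it has entries $\pm1/7$. The first variable is retained with probability tending to one, and the probability of the selection event tends to $\Prob(G_1\ge|G_2|)=1/4$.

\subsection{The Norms and the Number of the Columns}
Let $S=\{1\}$, $\tilde{\bm x}_1=\bm1$, $\bm\beta^*=\bm0$ and $\eta=1$. Then $\Psi=I_n/4$, and
\[
T_n=\frac4{\sqrt n}\Bigl(z_1-\frac n2\Bigr),\qquad
L_n=\frac4{\sqrt n}\Bigl(\max_{k\ne1}|z_k|-\frac n2\Bigr).
\]
In both designs below, the unselected columns are orthogonal to $\bm1$, so (C4) and (C4$'$) hold.

First, take the $n$ columns $n\bm e_i-\bm1$, which violate only (C5). Unless $\bm y$ is constant, $\max_{k\ne1}|z_k|=\max(z_1,n-z_1)$. Thus $L_n=|T_n|$ with probability $1-2^{1-n}$.

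Second, for even $n$, take all vectors in $\{-1,1\}^n$ with sum zero, which violate only (C6). Now $\max_{k\ne1}|z_k|=\min(z_1,n-z_1)$, and thus $L_n=-|T_n|$. Since $d\le2^n$, the rate $\oo(n)$ in (C6) cannot be replaced by $\OO(n)$.

\section{Theoretical Analysis}
\label{sec:proof}
By (C1) and (C2), $\|X_S\|\lesssim\sqrt n$ and the eigenvalues of $\Sigma_n$ lie between two positive constants. In particular, $\|\bm\eta\|/\sigma_n\lesssim1$. To $\bm h\in\R^K$ we attach a perturbation of the linear predictor and the resulting mean vector,
\[
\bm u=X_S\Sigma_n^{-1}\bm h/\sqrt n,\qquad \bm p^{\bm h}=\psi'(X_S\bm\beta_S^*+\bm u).
\]
Then $\bm h^\top\bm T_n=\bm u^\top(\bm y-\bm p)$. From (C1) and $|\psi'''|\le1$, we also have
\begin{align}
\|\bm u\|\lesssim\|\bm h\|,\qquad
\|\bm u\|_\infty\lesssim\sqrt{K/n}\,\|\bm h\|,\qquad
\|\bm p^{\bm h}-\bm p-\Psi\bm u\|\le\|\bm u\|_4^2\le\|\bm u\|_\infty\|\bm u\|.
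\label{eq:basic}
\end{align}

\subsection{Proof of Theorem \ref{thm1}}
Taking $\bm h=\bm\eta/\sigma_n$ shows that $W_n$ is a sum of independent centered terms, uniformly bounded by $\OO(\sqrt{K/n})$. Its variance is one, so $W_n\dto{\rm N}(0,1)$ by Lindeberg's theorem.

Now take $\bm h=\Sigma_n\bm T_n$, which corresponds to the Newton iterate $\tilde{\bm\beta}=\bm\beta_S^*+\bm T_n/\sqrt n$. Each $u_i=\bm x_{S,i}^\top\bm T_n/\sqrt n$ has the form $\bm a^\top(\bm y-\bm p)$ with non-random $\bm a$ and $\|\bm a\|^2\lesssim K/n$. Thus $\E[u_i^4]\le3\|\bm a\|^4\lesssim K^2/n^2$, and $\|\bm u\|_4^2=\Op(K/\sqrt n)$. It follows that $\tilde{\bm\beta}\in{\cal B}$ with probability tending to one. Since $X_S^\top(\bm y-\bm p)=X_S^\top\Psi\bm u$, \eqref{eq:basic} gives
\[
\|\ell_n'(\tilde{\bm\beta})\|=\|X_S^\top(\bm p+\Psi\bm u-\bm p^{\bm h})\|=\Op(K).
\]
The closure of ${\cal B}$ is compact and convex, and on it the eigenvalues of $-\ell_n''$ are at least $\kappa n$ for a constant $\kappa>0$. Let $\hat{\bm\beta}$ maximize $\ell_n$ over this closure. When $\tilde{\bm\beta}\in{\cal B}$,
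\[
0\le\ell_n(\hat{\bm\beta})-\ell_n(\tilde{\bm\beta})
\le\|\ell_n'(\tilde{\bm\beta})\|\,\|\hat{\bm\beta}-\tilde{\bm\beta}\|-\frac{\kappa n}2\|\hat{\bm\beta}-\tilde{\bm\beta}\|^2,
\]
so $\|\hat{\bm\beta}-\tilde{\bm\beta}\|=\Op(K/n)$. Hence $\|X_S(\hat{\bm\beta}-\bm\beta_S^*)\|_\infty\le\|\bm u\|_4+\Op(K^{3/2}/n)=\op(1)$, and with probability tending to one $\hat{\bm\beta}$ lies in ${\cal B}$ and equals $\hat{\bm\beta}_S$. This proves the expansion. The bounds involve only the constants in (C1) and (C2), and $\|\bm\eta\|/\sigma_n\lesssim1$, so the remaining claims follow.\hfill$\Box$

\subsection{A Coupling Lemma}
The next lemma says that a small change in the success probabilities acts on a minimum of affine functions almost as a translation does.

\begin{lem}
\label{lem}
Let $\kappa>0$, $\bm p,\bm p'\in[\kappa,1-\kappa]^n$ and $\varepsilon=\|\bm p'-\bm p\|_\infty$. Put $y_i=I(\omega_i\le p_i)$ and $y_i'=I(\omega_i\le p_i')$, with $\omega_i$ independent and uniform on $(0,1)$. If $f$ is the minimum of $m$ affine functions on $\R^n$ whose gradients $\bm v_l$ have norm at most one, then
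\[
\E|f(\bm y')-f(\bm y+\bm p'-\bm p)|\le C_\kappa\bigl(\sqrt\varepsilon+\varepsilon\sqrt{\log 2m}\bigr),
\]
where $C_\kappa$ depends only on $\kappa$.
\end{lem}

\noindent{\it Proof.}
Put $\bm\zeta=\bm y-\bm p$, $\bm\zeta'=\bm y'-\bm p'$ and $g=f(\cdot+\bm p')$. We must bound $\E|g(\bm\zeta')-g(\bm\zeta)|$. The variable $\E[\zeta_i'-\zeta_i\mid\bm\zeta]$ is a centered function of the two-valued variable $\zeta_i$, so it equals $\lambda_i\zeta_i$ for a number $\lambda_i$. Because $\Prob(y_i'\ne y_i\mid\bm\zeta)\le\varepsilon/\kappa$ and $|\zeta_i|\ge\kappa$, we have $|\lambda_i|\le2\varepsilon/\kappa^2$ and ${\rm V}[\zeta_i'\mid\bm\zeta]\le\varepsilon/\kappa$.

Let $\bm v$ be the gradient of the first affine function that attains the minimum $g(\bm\zeta)$. Then
\[
g(\bm\zeta')-g(\bm\zeta)\le\bm v^\top(\bm\zeta'-\bm\zeta)
\le\max_{l\le m}\Bigl|\sum_iv_{li}\lambda_i\zeta_i\Bigr|+\bigl|\bm v^\top(\bm\zeta'-\E[\bm\zeta'\mid\bm\zeta])\bigr|.
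\]
The first term has mean $\lesssim\varepsilon\sqrt{\log2m}$, by the inequality $\E\max_{l\le m}|\bm a_l^\top\bm\zeta|\le\sqrt{2\log2m}\,\max_l\|\bm a_l\|$ for independent centered variables bounded by one \citep[Lemma~2.2 and Section~2.5]{BLM13}. Given $\bm\zeta$, the vector $\bm v$ is fixed and the $\zeta_i'$ are independent, so the second term has mean square at most $\varepsilon/\kappa$. This bounds the positive part of $g(\bm\zeta')-g(\bm\zeta)$. Exchanging $\bm\zeta$ and $\bm\zeta'$ bounds the negative part.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}
By \eqref{eq:r}, the selection event is $\{(\bm\eta^\top\bm T_n)\bm\gamma\le\bm r\}$. Sorting its rows by the sign of $\gamma_l$ gives the first claim.

For the independence, put $\bm Q_n(\bm y)=(-L_n,U_n,N_n)-\bm m_n$ with $\bm m_n$ arbitrary, and pass to a subsequence along which $(W_n,\bm Q_n(\bm y))\dto(W,\bm Q)$. By (C3), (C4$'$) and (C6),
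\[
\rho_n:=(K/n)^{1/4}+\sqrt{K\log(2d)/n}+\mu_n=\oo(K^{-1/2}).
\]
Choose $\delta_n>0$ with $\rho_n/\delta_n\to0$ and $\delta_n\sqrt K\to0$. Fix $t\in\R$ and consider the two bounded vectors
\[
\bm h=t\bm\eta/\sigma_n\pm\delta_n\bm s.
\]
Let $\bm y^\pm$ have mean $\bm p^\pm=\bm p^{\bm h}$ and be coupled with $\bm y$ as in Lemma~\ref{lem}. The term $\pm\delta_n\bm s$ slightly loosens or tightens every constraint, which will absorb the coupling error. We compute the limit law of $\bm Q_n(\bm y^\pm)$ in two ways.

\medskip\noindent{\it By change of measure.}
By \eqref{eq:basic} and $\|\delta_n\bm s\|\to0$, the log-likelihood ratio of $\bm p^\pm$ to $\bm p$, evaluated at $\bm y$, is
\[
\bm h^\top\bm T_n-\tfrac12\bm h^\top\Sigma_n^{-1}\bm h+\OO(\|\bm u\|_\infty\|\bm u\|^2)=tW_n-t^2/2+\op(1).
\]
Le Cam's third lemma states that if a statistic and the likelihood ratio converge jointly to $(Z,\Lambda)$ with $\E[\Lambda]=1$, then under the alternative the statistic has limit law $B\mapsto\E[\Lambda I(Z\in B)]$ \citep[Lemma~6.4 and Theorem~6.6]{vdV98}. Since $W\sim{\rm N}(0,1)$, both $\bm Q_n(\bm y^+)$ and $\bm Q_n(\bm y^-)$ have the limit law
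\[
\nu_t(B)=\E[e^{tW-t^2/2}I(\bm Q\in B)].
\]

\medskip\noindent{\it By coupling.}
By \eqref{eq:r}, each $r_l$ is an affine function of $\bm y\in\R^n$. Its gradient has norm $\OO(1)$, because every column of $X$ has norm $\OO(\sqrt n)$, the gradient of $W_n$ is bounded, and $\sigma_n|\gamma_l|\le\|\bm\eta\|/\sigma_n$. Adding $\Psi\bm u$ to $\bm y$ adds $\bm h$ to $\bm z_S/\sqrt n$, adds $\Sigma_n^{-1}\bm h$ to $\bm T_n$, and adds $\OO(\mu_n)$ to each $z_k/\sqrt n$ with $k\in S^\bot$. Hence, by \eqref{eq:basic} and uniformly over coordinates,
\begin{align}
\bm r(\bm y+\bm p^\pm-\bm p)-\bm r(\bm y)
&=-A_S\bm h+(\bm\eta^\top\Sigma_n^{-1}\bm h)\bm\gamma+\OO(\rho_n)\nonumber\\
&=\pm\delta_n\bm1\pm\tau_n\bm\gamma+\OO(\rho_n),
\label{eq:shift}
\end{align}
where $\tau_n=\delta_n\bm\eta^\top\Sigma_n^{-1}\bm s\to0$. The terms in $t$ have cancelled because $A_S\bm\eta=\sigma_n^2\bm\gamma$.

Fix $\bm q\in[-\infty,\infty)^3$. The event $\{\bm Q_n(\bm y)\ge\bm q\}$ has the form $\{f(\bm y)\ge0\}$, where $f=\min_l(r_l-\theta_l)$ with non-random $\theta_l$. Rows belonging to an infinite coordinate of $\bm q$ are omitted, and if no row remains then \eqref{eq:sandwich} below is trivial. Put $f_\pm=\min_l(r_l\mp\tau_n\gamma_l-\theta_l)$ and $\bm e=(-1,1,0)$, so that $\{f_\pm\ge0\}=\{\bm Q_n\mp\tau_n\bm e\ge\bm q\}$. Lemma~\ref{lem}, with $\varepsilon\lesssim\sqrt{K/n}$ and $m\le2d^2$, and \eqref{eq:shift} give
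\[
f_\pm(\bm y^\pm)=f_\pm(\bm y+\bm p^\pm-\bm p)+\Op(\rho_n)=f(\bm y)\pm\delta_n+\Op(\rho_n).
\]
Thus $f_-(\bm y^-)\le f(\bm y)\le f_+(\bm y^+)$ with probability tending to one, and
\begin{align}
\Prob(\bm Q_n(\bm y^-)+\tau_n\bm e\ge\bm q)-\oo(1)
\le\Prob(\bm Q_n(\bm y)\ge\bm q)
\le\Prob(\bm Q_n(\bm y^+)-\tau_n\bm e\ge\bm q)+\oo(1).
\label{eq:sandwich}
\end{align}

\medskip\noindent{\it Conclusion.}
Suppose that no finite $q_i$ is an atom of $Q_i$. Then the orthant $B=\prod_i[q_i,\infty]$ is a continuity set of $\nu_0$, and hence of $\nu_t$. The outer terms of \eqref{eq:sandwich} tend to $\nu_t(B)$ and the middle term tends to $\nu_0(B)$. These orthants are closed under intersection and generate the Borel sets, so $\nu_t=\nu_0$. In other words,
\[
\E[e^{tW}I(\bm Q\in B)]=e^{t^2/2}\,\Prob(\bm Q\in B)\qquad\text{for all }t\in\R\text{ and Borel }B.
\]
By uniqueness of moment generating functions, $W$ is standard normal given any event $\{\bm Q\in B\}$ of positive probability. So $W$ and $\bm Q$ are independent.

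For $\bm\eta=\bm e_j$ the argument is shorter. Take $\delta_n=0$. Every nonzero $|\gamma_l|$ equals $\sigma_n^{-2}$, which is bounded away from zero. Lemma~\ref{lem} and \eqref{eq:shift} therefore apply directly to each finite coordinate of $\bm Q_n$, and show that it changes by $\Op(\rho_n)$ from $\bm y$ to $\bm y^+$. Thus $\rho_n\to0$ already gives $\nu_t=\nu_0$.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}
Rescale $\bm\eta$ so that $\sigma_n=1$, which leaves the pivot unchanged. The preceding proof also applies with $J_n=I(N_n\ge0)$ in place of $N_n$. Indeed, the only nontrivial upper level set of $J_n$ is $\{N_n\ge0\}$, and the third coordinate of $\bm e$ is zero. Hence every subsequence has a further subsequence along which $(W_n,L_n,U_n,J_n)\dto(W,L,U,J)$, with $W\sim{\rm N}(0,1)$ independent of $(L,U,J)$.

Let ${\cal E}=\{L\le W\le U,\ J=1\}$ and ${\cal E}_\alpha={\cal E}\cap\{F_{0,1}^{[L,U]}(W)\le\alpha\}$ for $0<\alpha<1$. Conditioning on $(L,U,J)$ shows that both are continuity sets in $\R\times[-\infty,\infty]^2\times\{0,1\}$, and that $\Prob({\cal E}_\alpha)=\alpha\Prob({\cal E})$. By assumption $\Prob({\cal E})>0$, so the conditional probability that the pivot is at most $\alpha$ tends to $\alpha$.\hfill$\Box$

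\section{Concluding Remarks and Future Research}
\label{sec:conclusion}
The asymptotic polyhedral lemma does not require knowing the distribution of the truncation points. It is enough that this distribution is insensitive to a tilt along the test statistic, and for binary responses one coupling establishes this. The only central limit theorem used is the scalar one for $W_n$.

Three questions lie outside our results. First, (C6) is sharp for bounded $K$, but we do not know the best power of $K$ in it. Second, unconditional asymptotic independence says nothing about selection events of vanishing probability, which is why Corollary~\ref{cor} excludes them. Such events are typical when null variables are selected out of many. Third, the statistics here, like those in Theorem~2 of UT, are evaluated at $\bm\beta_S^*$, and we have not analyzed the replacement of this vector by an estimate.

\end{document}
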